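\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewenvironment{proof}{\noindent{\bf Proof:~}}{\hfill$\blacksquare$\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:~}}{\hfill$\blacksquare$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\zo}{\{0,1\}}
\newcommand{\calP}{\mathcal P}
\newcommand{\calU}{\mathcal U}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\dem}{d_{\mathrm{EM}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator*{\Ex}{\mathbf E}
\DeclareMathOperator{\rej}{rej}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Tr}{Tr}
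\DeclareMathOperator{\AGL}{AGL}
\DeclareMathOperator{\PSL}{PSL}

\title{Testing vs Estimation in the Huge Object Model:\\ 3-Transitivity Suffices and 2-Transitivity Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty, Fischer, Ghosh, Levi, Mishra and Sen proved that if a property of distributions over $\zo^n$ is testable with a constant number of queries in the Huge Object model, and is invariant under all permutations of the indices, then the distance from it can be estimated with a constant number of queries. We determine the degree of transitivity that this conclusion needs.

For every $\ell$ and infinitely many $n$, we construct a property that is invariant under a $2$-transitive group of index permutations and is $\eps$-testable with $O_\ell(1/\eps)$ queries, but for which estimating the distance to within a constant (depending on $\ell$) requires $\Omega_\ell(\log^\ell n)$ queries. In contrast, using the classification of $3$-transitive groups, we show that constant-query testability implies constant-query estimability under every $3$-transitive group.
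\end{abstract}

\tableofcontents

\section{Introduction}

A property tester~\cite{GGR98} separates the inputs that have a property from those that are far from having it. A distance estimator~\cite{PRR06} must say how far the input is. Whether a constant number of queries for the first task guarantees a constant number for the second depends on symmetry. It does for dense graph properties~\cite{FN07}, and it does not for arbitrary properties of strings~\cite{FF06}.

In the \emph{Huge Object model} of Goldreich and Ron~\cite{GR23} the input is a distribution $\mu$ over $\zo^n$. An algorithm draws samples from $\mu$ and pays for every bit of them that it reads, and distances are measured in the Earth Mover's metric. The model contains string testing, so testability does not imply estimability in general. Chakraborty, Fischer, Ghosh, Levi, Mishra and Sen~\cite{CFGLMS24} proved that the implication does hold for \emph{index-invariant} properties~\cite{CFGMS23}, which are those preserved by all $n!$ permutations of the indices.

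We ask how far this hypothesis can be weakened. Suppose that the property is only preserved by a group $G\le S_n$. The usual measure of how closely $G$ resembles $S_n$ is its degree of transitivity: $G$ is \emph{$t$-transitive} if it can map any $t$ distinct indices, in order, to any other $t$ distinct indices. Already for $t=2$, a random element of $G$ makes the queries of a test look like a pairwise independent sample. Our first result is that this is not enough.

\begin{theorem}[Informal statement of Theorem~\ref{thm:lower}]\label{thm:i-lower}
For every $\ell$ and infinitely many $n$, there is a property of distributions over $\zo^n$, invariant under a $2$-transitive group, that is $\eps$-testable with $O_\ell(1/\eps)$ queries for every $\eps>0$, while estimating the distance from it to within some constant $\eps_\ell>0$ requires $\Omega_\ell(\log^\ell n)$ queries.
\end{theorem}

Our second result is that one more degree of transitivity always suffices.

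\begin{theorem}[Informal statement of Theorem~\ref{thm:upper}]\label{thm:i-upper}
If a property of distributions over $\zo^n$ is invariant under a $3$-transitive group and has an $\eps$-test with $q$ queries, then the distance from it can be estimated to within $2\eps$ with a number of queries that depends only on $q$ and $\eps$.
\end{theorem}

Thus the $n!$ symmetries assumed in~\cite{CFGLMS24} can be replaced by the fewer than $n^3$ M\"obius transformations of a projective line, but not by the $n(n-1)$ affine transformations of a field of characteristic $2$.

The property of Theorem~\ref{thm:i-lower} consists of point masses, so the separation also holds in ordinary string testing. For string properties invariant under the same group the bound has the right form, since $(\log n)^{O(1)}$ queries always suffice for estimation (Proposition~\ref{prop:polylog}). Theorem~\ref{thm:i-upper} relies on the classification of finite simple groups, and we give no explicit query bound for it. We also do not classify the $2$-transitive groups for which the implication holds. Some do satisfy it, as our proof covers $\PSL_2(\F)$ for fields $\F$ of odd order.

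\subsection{Technical overview}

\subsubsection{An algebraic witness that can be erased}
A tester can afford to check an equation $U=\sum_jL_jV_j$, where $U$ and the $V_j$ are multilinear forms and each operator $L_j$ reads its argument in a few places. An estimator can be forced to decide whether a solution exists, by giving it an input that contains $U$ and has noise in place of the $V_j$. We choose operators that commute with the affine group of a large field, and whose images together miss a subspace of dimension $\Omega(\log^\ell n)$. The linear tests that detect the missing subspace are tensors with a diagonal flattening, and a rank bound shows that few queries detect little of it.

A $2$-transitive property cannot reserve fixed positions for the witness. We therefore add a rigid marker function, which allows a constant-size set of positions to certify where it lies in the encoding.

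\subsubsection{Tame groups}
For the positive result we isolate a condition on strings. A family of groups is \emph{tame} if the minimum over $y$ of an invariant local function of a pair of strings $(x,y)$ is approximately a local function of $x$. The $3$-transitive groups of large degree come in three kinds. Those containing $A_n$ are easily tame. For $\AGL_m(\F_2)$ we derive tameness from a theorem of Hatami and Lovett~\cite{HL13}.

The remaining groups act on a projective line. They have unboundedly many orbits on $4$-tuples, so it might seem that a tester could use the cross-ratios of its queries. We prove that it cannot: every orbit of distinct $k$-tuples is equidistributed with respect to product sets (Lemma~\ref{lem:mobius}).

\subsubsection{Distance estimation algorithm}
We replace the distance from the property by the least value of ``distance to $\nu$ plus the probability that the test rejects $\nu$''. A convexity argument shows that this value is determined by the averages, over the input distribution, of certain minima of local functions. Tameness then allows us to replace the input by a bounded number of samples. These samples form one string over a bounded alphabet, and a second use of tameness estimates the value.

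\subsection{Relation to prior works}

The closest works are~\cite{CFGLMS24}, which treats $S_n$ in the Huge Object model, and~\cite{HL13}, which treats affine-invariant properties of single functions over a fixed prime field. Our counterexample is affine-invariant in the sense of Kaufman and Sudan~\cite{KS08}, over a growing field, so the theorem of~\cite{HL13} does not extend to such fields. For dense graphs, the bounds of~\cite{FN07} were improved in~\cite{GKS23} and recently made polynomial by Carenini and Seth~\cite{CS26}. The use of the rejection probability as a penalty (Lemma~\ref{lem:penalty}) appears in~\cite{CS26}.

Separating testing from estimation by erasing a witness is the idea of Fischer and Fortnow~\cite{FF06}, strengthened in~\cite{BFLR20}. Their lower bounds are much larger than ours, but their properties place the witness in fixed positions. To our knowledge no separation was known under $2$-transitive invariance. Grigorescu, Kaufman and Sudan~\cite{GKS08} showed that a $2$-transitive code with a low-weight dual word need not be testable, by leaving out some of the monomials of a quadratic form. That idea inspired our hard problem, and the treatment of adaptive queries to a linear space follows~\cite{BHR05}.

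Lemma~\ref{lem:mobius} is proved by the degree lowering method of Peluse~\cite{Pel19}, in the form given by Peluse and Prendiville~\cite{PP24}. Hong and Lim~\cite{HoLi} obtained related counting results for rational functions over prime fields, whereas we need all characteristics. Lemma~\ref{lem:dense} is a bounded variant of the dense model theorem of Green and Tao~\cite{GT08}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects definitions and the results that we quote. Section~\ref{sec:lower} constructs the counterexample. Section~\ref{sec:tame} proves that $3$-transitive groups are tame, and Section~\ref{sec:alg} turns tameness into an estimation algorithm.

\section{Preliminaries}\label{sec:prelim}

\subsection{The testing model}
We write $d_H$ for the normalized Hamming distance and $\dtv$ for the variation distance. For distributions over $\zo^n$, $\dem(\mu,\nu)$ is the minimum of $\Ex[d_H(x,y)]$ over all couplings of $x\sim\mu$ and $y\sim\nu$. A \emph{property} is a nonempty compact set $\calP$ of distributions over $\zo^n$. It is \emph{$G$-invariant} if it is preserved whenever one permutation $g\in G$ is applied to the indices of all strings.

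An algorithm may draw independent samples from $\mu$ and adaptively query their bits. An \emph{$\eps$-test} accepts with probability at least $2/3$ if $\mu\in\calP$, and rejects with probability at least $2/3$ if $\dem(\mu,\calP)>\eps$. An algorithm \emph{estimates the distance to within $\eps$} if, with probability at least $2/3$, its output differs from $\dem(\mu,\calP)$ by at most $\eps$. The same terms apply to properties of strings, with $d_H$ as the distance.

\subsection{Groups and local functions}
For a finite field $K$, the group $\AGL_1(K)$ of the maps $z\mapsto\alpha+\beta z$ with $\beta\ne0$ is $2$-transitive on $K$. The following is a consequence of the classification of finite simple groups.

\begin{theorem}[{See \cite[Sections 7.3 and 7.4]{Cam99}}]\label{thm:class}
Up to relabeling the points, a $3$-transitive group of degree $n>24$ contains $A_n$, or contains $\PSL_2(\F)$ acting on $\F\cup\{\infty\}$ for a finite field $\F$, or equals $\AGL_m(\F_2)$ acting on $\F_2^m$.
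\end{theorem}

\begin{definition}[Local function]
A function $\Psi:\Sigma^n\to[0,1]$ is \emph{$k$-local} if $\Psi(x)=\Ex_{(S,\alpha)}[\alpha(x_S)]$ for a random pair consisting of a $k$-tuple $S$ of distinct indices and a function $\alpha:\Sigma^k\to[0,1]$. It is \emph{$(G,k)$-local} if in addition $(gS,\alpha)$ is distributed as $(S,\alpha)$ for every $g\in G$. When the alphabet is a product $\Sigma\times\Sigma'$ we write $\Psi(x,y)$, and define $\Psi^\downarrow(x)=\min_y\Psi(x,y)$.
\end{definition}

Convex combinations of $(G,k)$-local functions are $(G,k)$-local, and so is $d_H(x,y)$. The expected output of an algorithm that makes $t$ adaptive queries to $x\in\Sigma^n$ and outputs a number in $[0,1]$ is $|\Sigma|^t$-local, provided that $|\Sigma|\ge2$ and $n\ge|\Sigma|^t$. To see this, fix the coins and read all the indices that appear in the decision tree.

\subsection{Uniformity norms}
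Let $V$ be a finite abelian group and let $\calC$ denote complex conjugation. For $f:V\to\mathbb C$ and $h\in V^s$, set
\[
\partial_hf(z)=\prod_{\omega\in\zo^s}\calC^{|\omega|}f(z+\omega\cdot h),\qquad \|f\|_{U^s}^{2^s}=\Ex_{z,h}[\partial_hf(z)].
\]
We use the standard facts on these Gowers norms from~\cite[Chapter 11]{TV06}. In particular, if $|f|\le1$ then $\|f\|_{U^2}^4\le\max_\chi|\Ex[f\chi]|^2$, where $\chi$ ranges over the characters of $V$. For $h^0,h^1\in V^s$ write $h^\omega=(h_1^{\omega_1},\dots,h_s^{\omega_s})$. If $|b_i|\le1$ and $b_i(h)$ does not depend on $h_i$, then $s$ applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:box}
\Big|\Ex_h\Big[F(h)\prod_{i=1}^sb_i(h)\Big]\Big|^{2^s}\le\Ex_{h^0,h^1}\Big[\prod_\omega\calC^{|\omega|}F(h^\omega)\Big].
\end{equation}

\begin{lemma}[Generalized von Neumann inequality]\label{lem:vn}
Let $r_1,\dots,r_k$ be distinct elements of a finite field $\F$, and let $v,f_1,\dots,f_k:\F\to\mathbb C$ be bounded by $1$. Then $|\Ex_{\alpha,\beta\in\F}[v(\beta)\prod_if_i(\alpha+\beta r_i)]|\le\min_j\|f_j\|_{U^k}$.
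\end{lemma}
\begin{proof}
Fix $j$. The $k+1$ linear forms $\beta$ and $\alpha+\beta r_i$ are pairwise independent. For each of the $k$ forms other than $\alpha+\beta r_j$, choose a vector in its kernel on which $\alpha+\beta r_j$ equals $1$. Shift $(\alpha,\beta)$ by the combination of these vectors with uniform coefficients $h\in\F^k$, and apply~\eqref{eq:box} with $F(h)=f_j(\alpha+\beta r_j+\sum_ih_i)$.
\end{proof}

A \emph{non-classical polynomial} of degree less than $k$ is a map $P:\F_2^m\to\mathbb R/\mathbb Z$ whose $k$-fold differences vanish. We normalize $P(0)=0$ and write $e(P)=e^{2\pi iP}$. There are at most $2^{k(m+1)^k}$ such maps, and their values are multiples of $2^{-k}$~\cite[Lemma 1.7]{TZ12}.

\begin{theorem}[Tao and Ziegler~\cite{TZ12}]\label{thm:tz}
For all $k\ge2$ and $\delta>0$ there is $c>0$ such that, for every $m$ and every $f:\F_2^m\to[-1,1]$ with $\|f\|_{U^k}\ge\delta$, some non-classical polynomial $P$ of degree less than $k$ satisfies $|\Ex[f\,e(P)]|\ge c$.
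\end{theorem}

\begin{theorem}[{Hatami and Lovett~\cite[Proposition 1.2 and Theorem 1.3]{HL13}}]\label{thm:hl}
Let $\mathcal Q$ be a property of functions from $\F_2^m$, $m\in\mathbb N$, to a fixed finite alphabet, invariant under affine bijections.\footnote{The definition of invariance in~\cite{HL13} does not mention bijectivity. Their argument uses the property through the tests of their Proposition 1.2, whose existence is our hypothesis.} Suppose that for every $\eps>0$ it has an $\eps$-test that reads a random affine subspace of bounded dimension and decides by a rule independent of $m$. Then for every $\eps>0$, the distance from $\mathcal Q$ can be estimated to within $\eps$ with a number of queries independent of $m$.
\end{theorem}

\section{A $2$-transitive property that is testable and not estimable}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\ell\in\mathbb N$ there are $t,C\in\mathbb N$ and $\eps_\ell>0$ such that the following holds for all large enough $r$. Let $K$ be the field of order $n=2^{tr}$. There is an $\AGL_1(K)$-invariant property $\calP$ of distributions over $\zo^K$, consisting of point masses, such that:
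\begin{enumerate}
\item For every $\eps\in(0,1)$, $\calP$ has a non-adaptive one-sided $\eps$-test with at most $C/\eps$ queries.
\item Estimating the distance from $\calP$ to within $\eps_\ell$ requires at least $\frac16\binom r\ell=\Omega_\ell(\log^\ell n)$ queries, even adaptively, and even if the input is promised to be a point mass.
\end{enumerate}
\end{theorem}

Throughout the section $d=2\ell$, $E$ is the field of order $2^r$, $\lambda$ generates $E$ over $\F_2$, and $\Tr:E\to\F_2$ is the trace. Degrees and multilinearity are over $\F_2$. For an $\F_2$-valued function we write $\Delta_af(z)=f(z+a)+f(z)$ and $\Delta_{a_1,\dots,a_d}=\Delta_{a_1}\cdots\Delta_{a_d}$.

\subsection{A hard problem about multilinear forms}
For a tuple $a=(a_1,\dots,a_d)$ and $J\subseteq[d]$, let $a^J$ result from multiplying $a_i$ by $\lambda$ for every $i\in J$. On multilinear forms $U:E^d\to\F_2$ define
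\[
(L_jU)(a)=\sum_{|J|=2j-1}U(a^J)\quad(j\in[\ell]),\qquad\text{and let}\quad\calU=\sum_{j=1}^\ell\operatorname{Im}L_j.
\]
Thus $L_j=e_{2j-1}(X_1,\dots,X_d)$, where $e_i$ is the $i$-th elementary symmetric polynomial and the operator $X_i$ multiplies the $i$-th argument by $\lambda$.

\begin{lemma}\label{lem:forms}
Deciding with probability $2/3$ whether a multilinear form $U$ belongs to $\calU$ requires at least $\frac16\binom r\ell$ adaptive evaluations of $U$.
\end{lemma}
\begin{proof}
For $\iota\in\{0,\dots,r-1\}^d$ let $\lambda_\iota=(\lambda^{2^{\iota_1}},\dots,\lambda^{2^{\iota_d}})$. The values $e_{2j-1}(\lambda_\iota)$ all vanish exactly when $\prod_i(Y+\lambda^{2^{\iota_i}})$ has only even powers of $Y$, that is, when it is a square in $E[Y]$. The $r$ conjugates of $\lambda$ are distinct, so
\begin{equation}\label{eq:pairs}
e_{2j-1}(\lambda_\iota)=0\text{ for all }j\in[\ell]\iff\text{every value occurs in $\iota$ an even number of times.}
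\end{equation}

Let $\mathcal I$ be the set of increasing $\ell$-tuples from $\{0,\dots,r-1\}$. For $I\in\mathcal I$ put $\iota=(I,I)$ and $N_I(a)=\Tr(\prod_ia_i^{2^{\iota_i}})$. This is a nonzero form, and $L_jN_I=0$ for all $j$ by~\eqref{eq:pairs}. The $X_i$ commute and satisfy $X_i^{|E|}=X_i$, so in characteristic $2$ also $L_j^{|E|}=L_j$. Hence the operator $\prod_j(\mathrm{id}+L_j^{|E|-1})$ annihilates $\calU$ and fixes $N_I$, which shows that $N_I\notin\calU$. It remains to show that a uniform $U\in\calU$ is hard to distinguish from $U+N_I$, where $I\in\mathcal I$ is uniform.

View forms as linear functionals on $E^{\otimes d}$, the tensor product being over $\F_2$. For a tensor $\Theta$ define $\widehat\Theta(\iota)\in E$ by linearly extending $a_1\otimes\dots\otimes a_d\mapsto\prod_ia_i^{2^{\iota_i}}$. Then $N_I(\Theta)=\Tr\widehat\Theta(I,I)$, and the adjoint of $L_j$ multiplies $\widehat\Theta(\iota)$ by $e_{2j-1}(\lambda_\iota)$. If $\Theta\perp\calU$ then all these adjoints annihilate $\Theta$. By~\eqref{eq:pairs}, the matrix $(\widehat\Theta(I,I'))_{I,I'\in\mathcal I}$ is then diagonal.

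Consider a leaf of a deterministic decision tree of depth $Q$. Let $\mathcal S$ be the span of the tensors queried on the way to it, and let $\mathcal D=\mathcal S\cap\calU^\perp$. Every $\Theta\in\mathcal D$ is a sum of at most $Q$ elementary tensors. Its matrix therefore has rank at most $Q$ over $E$, and being diagonal, has at most $Q$ nonzero entries. Call $I$ \emph{bad} if $\widehat\Theta(I,I)\ne0$ for some $\Theta\in\mathcal D$. A uniform $\Theta\in\mathcal D$ is nonzero at any given bad $I$ with probability at least $1/2$, so at most $2Q$ tuples are bad.

If $I$ is not bad then $N_I$ vanishes on $\mathcal D$, and so it agrees on $\mathcal S$ with a member of $\calU$. In this case $U+N_I$ and $U$ reach the leaf with the same probability. Thus the probability of each leaf under the second input distribution is at least $1-2Q/\binom r\ell$ times its probability under the first. The two distributions on leaves have variation distance at most $2Q/\binom r\ell$, and a successful algorithm needs this to be at least $1/3$.
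\end{proof}

\subsection{Markers and the definition of the property}
Fix $c$ with $2^c\ge4(\ell+1)$, and set $D=c+d$. For $R\ge D$, fix disjoint affine subspaces $H_0,\dots,H_\ell$ of codimension $c$ in $\F_2^R$, and points $w_j\in H_j$. The set $M=\F_2^R\setminus\bigcup_jH_j$ has density at least $3/4$.

\begin{lemma}[Rigid marker]\label{lem:marker}
If $R$ is large enough, there is $\Gamma:\F_2^R\to\F_2$ such that the identity is the only affine map $\psi:\F_2^R\to\F_2^R$ for which $\Gamma\circ\psi+\Gamma$ agrees on $M$ with a polynomial of degree at most $D$.
\end{lemma}
\begin{proof}
An affine map $\psi\ne\mathrm{id}$ fixes at most half of the points, so it moves at least $2^{R-2}$ points of $M$. Consider the graph of the edges $\{w,\psi(w)\}$ for these points $w$. A component with $v\ge2$ vertices contains at most $v$ of them and has a spanning tree with at least $v/2$ edges. Hence the graph contains a forest with at least $2^{R-3}$ edges. For a uniform $\Gamma$, the values $\Gamma(w)+\Gamma(\psi(w))$ on this forest are independent and uniform, so they match a given polynomial with probability at most $2^{-2^{R-3}}$. Take a union bound over the $2^{R^2+R}$ maps and the at most $2^{(R+1)^D}$ polynomials.
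\end{proof}

Fix such $R$ and $\Gamma$, which depend only on $\ell$. Set $t=R+d$, and let $K$ be the extension of $E$ of degree $t$.

\begin{definition}[Frames]
A \emph{frame} of $f:K\to\F_2$ is an $\F_2$-affine map $A:\F_2^R\to K$ with $f(Aw)=\Gamma(w)$ for all $w\in M$. An element $a\in K$ is \emph{flat} for the frame $A$ if the translate $A+a$ is also a frame.
\end{definition}

\begin{definition}[The property]\label{def:prop}
Let $\calP_0$ be the set of functions $f:K\to\F_2$ of degree at most $R$ that satisfy the following for every frame $A$.
\begin{enumerate}
\item[(P1)] If $a_1,\dots,a_{d+1}$ are flat for $A$, then $\Delta_{a_1,\dots,a_{d+1}}f(Aw_j)=0$ for all $j\in[\ell]$.
\item[(P2)] If $a=(a_1,\dots,a_d)$ and all $a_i$ and $\lambda a_i$ are flat for $A$, then
\[
\Delta_af(Aw_0)=\sum_{j=1}^\ell\ \sum_{|J|=2j-1}\Delta_{a^J}f(Aw_j).
\]
\end{enumerate}
The property $\calP$ consists of the point masses on the members of $\calP_0$.
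\end{definition}

An $E$-affine bijection of $K$ preserves degrees and carries frames to frames. Its linear part carries flat elements to flat elements and commutes with multiplication by $\lambda$. Hence $\calP$ is invariant under $\AGL_t(E)$, and in particular under $\AGL_1(K)$.

\subsection{The tester}
\begin{proofof}{Theorem~\ref{thm:lower}, Item 1}
Consider the following test of a function $f$. It first checks that $\Delta_{b_1,\dots,b_{R+1}}f(z)=0$ for uniform $z,b_1,\dots,b_{R+1}$. It then draws a uniform affine map $A$ and uniform $a_1,\dots,a_{d+1}$, and checks the corresponding instances of (P1) and (P2), including their premises. The second check makes a constant number $q_0$ of queries. Each queried point is uniformly distributed and is an $\F_2$-linear function of the random bits. Members of $\calP_0$ always pass.

Let $g$ be a closest polynomial of degree at most $R$ to $f$, and let $\delta=d_H(f,g)$. By~\cite{AKKLR05}, the first check fails with probability $\Omega_R(\delta)$. If $g\in\calP_0$, this is $\Omega_R(d_H(f,\calP_0))$. Otherwise, the indicator that $g$ fails the second check is a nonzero polynomial of degree at most $q_0R$ in the random bits, so it equals $1$ with probability at least $2^{-q_0R}$. Then $f$ fails that check with probability at least $2^{-q_0R}-q_0\delta$, and so one of the two checks fails with probability $\Omega_\ell(1)$. In all cases $f$ is rejected with probability $\Omega_\ell(d_H(f,\calP_0))$.

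Given a distribution $\mu$, draw two samples $x,x'$, compare them at a uniform index, and run the above test on $x$. The triangle inequality gives
\[
\dem(\mu,\calP)\le\Ex[d_H(x,x')]+\Ex[d_H(x,\calP_0)],
\]
so one such round rejects with probability $\Omega_\ell(\dem(\mu,\calP))$. Repeat it $O_\ell(1/\eps)$ times.
\end{proofof}

\subsection{The lower bound}
Identify $K$ with $E^R\times E^d$ as a vector space over $E$. For $z=(z',z'')$ let $\phi(z)=(\Tr z'_1,\dots,\Tr z'_R)$ and $\pi(z)=z''$. The \emph{erased set} is $Z=\phi^{-1}(H_1\cup\dots\cup H_\ell)$. For a multilinear form $U$ on $E^d$, and for $z\notin Z$, define
\[
x_U(z)=\Gamma(\phi(z))+\one[\phi(z)\in H_0]\cdot U(\pi(z)).
\]

\begin{lemma}\label{lem:extend}
Some member of $\calP_0$ agrees with $x_U$ outside $Z$ if and only if $U\in\calU$.
\end{lemma}
\begin{proof}
Suppose that $U=\sum_{j\ge1}L_jV_j$. Put $V_0=U$ and
\[
f(z)=\Gamma(\phi(z))+g(z),\qquad g(z)=\sum_{j=0}^\ell\one[\phi(z)\in H_j]\cdot V_j(\pi(z)).
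\]
Then $f$ extends $x_U$, $\deg g\le D$ and $\deg f\le R$. If $A$ is a frame of $f$, then $\Gamma\circ(\phi\circ A)+\Gamma$ agrees on $M$ with $g\circ A$, so $\phi\circ A=\mathrm{id}$ by Lemma~\ref{lem:marker}. Consequently all flat elements lie in $\ker\phi$. On the coset $Aw_j+\ker\phi$ the function $f$ is a constant plus $V_j\circ\pi$, which gives (P1). For $a_1,\dots,a_d\in\ker\phi$ it also gives
\[
\Delta_af(Aw_j)=\sum_{\sigma\in S_d}V_j\big(\pi(a_{\sigma(1)})_1,\dots,\pi(a_{\sigma(d)})_d\big).
\]
The map $\pi$ is $E$-linear, and the family of sets of size $2j-1$ is preserved by every $\sigma$. Summing $\Delta_{a^J}f(Aw_j)$ over these sets $J$ therefore replaces $V_j$ by $L_jV_j$ in the last formula. Now (P2) follows from $V_0=\sum_jL_jV_j$.

Conversely, suppose that $f\in\calP_0$ agrees with $x_U$ outside $Z$. Choose a linear map $A:\F_2^R\to E^R\times\{0\}$ with $\phi\circ A=\mathrm{id}$, and let $W=\{0\}\times E^d$, with standard basis $u_1,\dots,u_d$ over $E$. For every $v\in W$ the map $A+v$ is a frame of $f$, because it sends $M$ outside $Z$. Hence every element of $W$ is flat for each of these frames. By (P1), the function $v\mapsto f(Aw_j+v)$ has degree at most $d$ on $W$ for each $j\in[\ell]$. Therefore
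\[
V_j(b_1,\dots,b_d)=\Delta_{b_1u_1,\dots,b_du_d}f(Aw_j)
\]
is multilinear. For $j=0$ the same expression equals $U(b_1,\dots,b_d)$. Applying (P2) with $a_i=b_iu_i$ gives $U=\sum_jL_jV_j$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:lower}, Item 2}
Let $\delta_0=|Z|/2n$ and $\gamma=2^{-2R-3}$. There are at most $2^{(tr+1)^R}$ polynomials of degree at most $R$ on $K$. By Hoeffding's inequality and a union bound, for large $r$ there is $\xi:Z\to\F_2$ that disagrees with each of them on between $(\delta_0-\gamma)n$ and $(\delta_0+\gamma)n$ points of $Z$. Fix $\xi$, and complete every $x_U$ by setting it equal to $\xi$ on $Z$.

If $U\in\calU$ then $d_H(x_U,\calP_0)\le\delta_0+\gamma$ by Lemma~\ref{lem:extend}. If $U\notin\calU$, then every $f\in\calP_0$ differs from $x_U$ somewhere on a fiber of $\phi$ outside $Z$. This fiber is an affine subspace of density $2^{-R}$, on which both functions have degree at most $R$. They therefore differ on at least a $2^{-R}$ fraction of it, and $d_H(x_U,\calP_0)\ge\delta_0-\gamma+2^{-2R}$.

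The point mass on $x_U$ has distance $d_H(x_U,\calP_0)$ from $\calP$, so an estimate to within $\eps_\ell=2^{-2R-2}$ decides whether $U\in\calU$. A query to a sample needs at most one evaluation of $U$, and Lemma~\ref{lem:forms} completes the proof.
\end{proofof}

\section{Tameness of $3$-transitive groups}\label{sec:tame}

\begin{definition}[Tame family]
A family $\mathcal G$ of permutation groups is \emph{tame} if for all finite alphabets $\Sigma,\Sigma'$, all $k$ and all $\eps>0$, there are $t$ and $n_0$ with the following property. For every $G\in\mathcal G$ of degree $n\ge n_0$ and every $(G,k)$-local function $\Psi$ over $\Sigma\times\Sigma'$, some $t$-local function $\Psi'$ satisfies $|\Psi^\downarrow(x)-\Psi'(x)|\le\eps$ for all $x\in\Sigma^n$.
\end{definition}

To prove tameness it is enough to estimate $\Psi^\downarrow(x)$ to any given accuracy with a bounded number of queries. We may then amplify the success probability, and let $\Psi'$ be the expected output.

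\begin{lemma}\label{lem:tame}
The family of all $3$-transitive groups is tame.
\end{lemma}

A finite union of tame families is tame. By Theorem~\ref{thm:class}, Lemma~\ref{lem:tame} therefore follows from Lemma~\ref{lem:mixtame} and Lemma~\ref{lem:afftame} below.

\subsection{Alternating and projective groups}

\begin{lemma}[Mixing on the projective line]\label{lem:mobius}
Fix $k$. As $|\F|\to\infty$, uniformly over distinct points $a_1,\dots,a_k$ of $\F\cup\{\infty\}$ and over functions $f_1,\dots,f_k:\F\cup\{\infty\}\to\mathbb C$ bounded by $1$,
\begin{equation}\label{eq:mix}
\Ex_{g\in\PSL_2(\F)}\Big[\prod_{i=1}^kf_i(ga_i)\Big]=\prod_{i=1}^k\Ex[f_i]+o(1).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $k\ge2$ and, by transitivity, that no $a_i$ is $\infty$. The elements of $\PSL_2(\F)$ that move $\infty$ are the maps $z\mapsto\alpha+\beta/(u-z)$, where $\alpha,u\in\F$ and $\beta$ is a nonzero square. Write $r_i=1/(u-a_i)$. Up to $O(k/|\F|)$, the left side of~\eqref{eq:mix} is
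\[
\Lambda(f_1,\dots,f_k)=\Ex_{\alpha,\beta,u}\Big[\prod_if_i(\alpha+\beta r_i)\Big],
\]
where $\beta$ is a uniform nonzero square and $u\notin\{a_1,\dots,a_k\}$. From now on we regard the $f_i$ as functions on $\F$. The $r_i$ are distinct and the nonzero squares have density at least $1/3$, so Lemma~\ref{lem:vn} gives $|\Lambda|\le3\|f_1\|_{U^k}$.

We prove that $\Lambda=\prod_i\Ex[f_i]+o(1)$ by induction on the number $j$ of functions that are not scalar multiples of additive characters.

\smallskip\noindent\emph{The base case.}
Let $f_i(z)=\chi(t_iz)$ for a fixed nontrivial character $\chi$. If all $t_i$ vanish there is nothing to prove. Otherwise the rational function $\sum_it_i/(u-a_i)$ is nonzero, and vanishes for at most $k-1$ values of $u$. For every other $u$, the average over $\beta$ is $O(|\F|^{-1/2})$ by the bound on quadratic Gauss sums. Thus $\Lambda=o(1)$.

\smallskip\noindent\emph{The inductive step.}
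Let the exceptional functions be $f_1,\dots,f_j$. We may assume that one of $f_2,\dots,f_k$ has mean zero. Indeed, if $j\ge2$ we split $f_2$ into its mean, which is covered by the induction hypothesis, and twice a function of mean zero that is bounded by $1$. If $j=1$ and none of $f_2,\dots,f_k$ has mean zero, then they are all constant and the claim is immediate. We must now show that $\Lambda=o(1)$.

For $y=(\beta,u)$ put $D_y(z)=\prod_{i\ge2}f_i(z+\beta(r_i-r_1))$, and let $D=\Ex_y[D_y]$. Then $\Lambda(f,f_2,\dots,f_k)=\Ex[fD]$ for every $f$. Taking $f=f_1$ and $f=\overline D$ gives $|\Lambda|^2\le\|D\|_2^2\le3\|D\|_{U^k}$. Taking $f$ to be a character and using the induction hypothesis shows that all Fourier coefficients of $D$ are $o(1)$, so $\|D\|_{U^2}=o(1)$. It is therefore enough to prove, for $1\le s\le k-2$, that $\|D\|_{U^{s+2}}=\Omega(1)$ implies $\|D\|_{U^{s+1}}=\Omega(1)$.

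Assume that $\|D\|_{U^{s+2}}^{2^{s+2}}=\Ex_{h\in\F^s}\|\partial_hD\|_{U^2}^4=\Omega(1)$. Then there are characters $\chi_h$, for $h\in\F^s$, and a set $H\subseteq\F^s$ of density $\Omega(1)$, such that $|\Ex[\chi_h\,\partial_hD]|=\Omega(1)$ for all $h\in H$. For a suitable function $\theta$, unimodular on $H$ and zero elsewhere, and for independent copies $y_\omega$ of $y$,
\[
\Ex_{z,(y_\omega)}\Ex_h\Big[\theta(h)\chi_h(z)\prod_\omega\calC^{|\omega|}D_{y_\omega}(z+\omega\cdot h)\Big]=\Omega(1).
\]
Each factor with $\omega\ne(1,\dots,1)$ is independent of some $h_i$. Applying~\eqref{eq:box} and H\"older's inequality, we get
\[
\Ex_{h^0,h^1}\Big[\one[h^\omega\in H\text{ for all }\omega]\cdot\big|\Lambda(\chi_{h^0,h^1},f_2',\dots,f_k')\big|\Big]=\Omega(1),
\]
where $\chi_{h^0,h^1}=\prod_\omega\calC^{|\omega|}\chi_{h^\omega}$ and $f_i'(z)=\prod_\omega\calC^{|\omega|+s}f_i(z+h_1^{\omega_1}+\dots+h_s^{\omega_s})$. The functions $f'_i$ with $i>j$ are constant, so the induction hypothesis applies. It shows that the last $\Lambda$ is $o(1)$ unless $\chi_{h^0,h^1}$ is trivial.

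We can thus fix $h^0$ so that $\chi_{h^0,h}$ is trivial for all $h$ in a subset of $H$ of density $\Omega(1)$. On this subset $\chi_h=\prod_{i=1}^s\chi_h^{(i)}$, where the character $\chi_h^{(i)}$ is defined for all $h$ and does not depend on $h_i$. Writing $F_b(z)=D(z)\overline{D(z+b)}$ and using~\eqref{eq:box} once more,
\begin{align*}
\Omega(1)&\le\Ex_h\Big|\Ex_z\Big[\partial_hD(z)\prod_i\chi_h^{(i)}(z)\Big]\Big|^2=\Ex_{b,z}\Ex_h\Big[\partial_hF_b(z)\prod_i\chi_h^{(i)}(-b)\Big]\\
&\le\Ex_b\|F_b\|_{U^s}\le\|D\|_{U^{s+1}}^2,
\end{align*}
as required.
\end{proof}

\begin{lemma}\label{lem:mixtame}
The groups that contain $A_n$, and those that contain $\PSL_2(\F)$ acting on the projective line, form a tame family.
\end{lemma}
\begin{proof}
All these groups satisfy~\eqref{eq:mix}. For $A_n$ this holds because it is $(n-2)$-transitive, and the estimate passes to larger groups by averaging over cosets. Let $\Psi$ be $(G,k)$-local, and let $p_{x,y}$ be the distribution of $(x_i,y_i)$ for a uniform index $i$. Applying~\eqref{eq:mix} to the indicators of the symbols gives
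\[
\Psi(x,y)=F(p_{x,y})+o(1),\qquad\text{where } F(p)=\Ex_\alpha\Ex_{c\sim p^k}[\alpha(c)].
\]
The function $x\mapsto\min_yF(p_{x,y})$ is invariant under $S_n$, and is $k$-Lipschitz with respect to $d_H$. It is therefore a $k$-Lipschitz function, in variation distance, of the symbol frequencies of $x$. These can be estimated with a bounded number of queries.
\end{proof}

\subsection{Affine groups}
Let $V=\F_2^m$. A \emph{factor of complexity $C$} is the partition of $V$ by the values of at most $C$ non-classical polynomials of degree less than $k$. For $x:V\to\Sigma$ we write $\one_\sigma$ for the indicator of $x=\sigma$.

\begin{lemma}[Dense model]\label{lem:dense}
For all $k\ge2$, $B\ge1$, $\eps>0$ and finite $\Sigma,\Sigma'$, there are $\delta>0$ and $C$ such that the following holds. Let $x:V\to\Sigma$, and let $w_{\sigma,\tau}:V\to[0,B]$, for $(\sigma,\tau)\in\Sigma\times\Sigma'$, satisfy $\|\sum_\tau w_{\sigma,\tau}-\one_\sigma\|_{U^k}\le\delta$ for all $\sigma$. Then there are functions $\theta_{\sigma,\tau}\ge0$, measurable with respect to one factor of complexity $C$, such that $\sum_\tau\theta_{\sigma,\tau}=1$ and $\|w_{\sigma,\tau}-\one_\sigma\theta_{\sigma,\tau}\|_{U^k}\le\eps$ for all $\sigma,\tau$.
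\end{lemma}
\begin{proof}
Start with the trivial factor $\calB$. Suppose that $\|(f-\Ex[f|\calB])\theta\|_{U^k}>\eps/3$, where $f$ is one of the $w_{\sigma,\tau}$ or $\one_\sigma$, and $\theta:V\to[0,1]$ is $\calB$-measurable. Theorem~\ref{thm:tz} gives a polynomial $P$ such that $f-\Ex[f|\calB]$ has correlation at least $c=c(k,B,\eps)$ with $\theta\,e(P)$. Adding $P$ to $\calB$ increases $\|\Ex[f|\calB]\|_2^2$ by at least $c^2$. This process stops after a number $C$ of steps that does not depend on $\delta$.

Put $w_\sigma=\sum_\tau w_{\sigma,\tau}$ and $\theta_{\sigma,\tau}=\Ex[w_{\sigma,\tau}|\calB]/\Ex[w_\sigma|\calB]$, reading $0/0$ as $1/|\Sigma'|$. Then
\[
w_{\sigma,\tau}-\one_\sigma\theta_{\sigma,\tau}=\big(w_{\sigma,\tau}-\Ex[w_{\sigma,\tau}|\calB]\big)+\big(\Ex[\one_\sigma|\calB]-\one_\sigma\big)\theta_{\sigma,\tau}+\Ex[w_\sigma-\one_\sigma|\calB]\,\theta_{\sigma,\tau}.
\]
The first two terms have norm at most $\eps/3$. The indicator of a part of $\calB$ is an average of unimodular multiples of phases $e(P)$ of degree less than $k$, and $|\Ex[f\,e(P)]|\le\|f\|_{U^k}$ for every $f$. As there are at most $2^{kC}$ parts, the third term $g$ satisfies $\|g\|_1\le2^{kC}\delta$. Finally $\|g\|_{U^k}^{2^k}\le\|g\|_1\|g\|_\infty^{2^k-1}$ and $\|g\|_\infty\le B|\Sigma'|$, so $\|g\|_{U^k}\le\eps/3$ when $\delta$ is small enough.
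\end{proof}

\begin{lemma}\label{lem:afftame}
The groups $\AGL_m(\F_2)$ form a tame family.
\end{lemma}
\begin{proof}
Let $\Omega=\Sigma\times\Sigma'$, and assume that $k\ge2$ and that $m$ is large. For $\psi:\Omega^{\F_2^k}\to[0,1]$ and a family $w=(w_\gamma)_{\gamma\in\Omega}$ of functions on $V$, define
\[
\psi[w]=\Ex_A\Big[\sum_{c:\F_2^k\to\Omega}\psi(c)\prod_{u\in\F_2^k}w_{c(u)}(Au)\Big],
\]
where $A:\F_2^k\to V$ is a uniform affine map. We write $\psi[x,y]$ when $w$ consists of the indicators of the symbols of $(x,y)$. If $w$ and $w'$ take values in $[0,B]$, then telescoping and the Gowers--Cauchy--Schwarz inequality give
\begin{equation}\label{eq:count}
|\psi[w]-\psi[w']|\le C_B\max_\gamma\|w_\gamma-w'_\gamma\|_{U^k},\qquad C_B=2^k(B|\Omega|)^{2^k}.
\end{equation}

Any $k$ points lie in the image of an affine embedding of $\F_2^k$, and the group is transitive on such embeddings. Also, $A$ is an embedding with probability at least $1-2^{k-m}$. Hence every $(\AGL_m(\F_2),k)$-local function is within $2^{k-m}$ of some $\psi[x,y]$. By rounding, $\psi$ may be taken from a finite set independent of $m$. It thus suffices to fix $\psi$ and $\eps\in(0,1)$, and to estimate $\opt(x)=\min_y\psi[x,y]$ to within $O(\eps)$. We do this by expressing $\opt(x)$ as a distance from a testable property.

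Set $\kappa=\eps/2^{k+1}$, $\eta=\eps\kappa$ and $B=1/\eta$, and take $\delta$ from Lemma~\ref{lem:dense} with accuracy $\eps/C_B$. For a partial string $y:V\to\Sigma'\cup\{*\}$, let $w_{\sigma,\tau}=B\cdot\one[x=\sigma,\,y=\tau]$ for $\tau\in\Sigma'$, and define
\[
\mathrm{cost}(x,y)=\min\Big\{1,\ \psi[w]+\delta^{-2^k}\sum_\sigma\Big\|\sum_\tau w_{\sigma,\tau}-\one_\sigma\Big\|_{U^k}^{2^k}\Big\}.
\]
This function has the following two features.
\begin{enumerate}
\item[(a)] \emph{Always $\mathrm{cost}(x,y)\ge\opt(x)-2\eps$.} If the cost is less than $1$ then Lemma~\ref{lem:dense} applies, and~\eqref{eq:count} gives $\psi[w]\ge\psi[(\one_\sigma\theta_{\sigma,\tau})]-\eps$. Choose $y'(z)=\tau$ with probability $\theta_{x(z),\tau}(z)$, independently for each $z\in V$. Then $\psi[(\one_\sigma\theta_{\sigma,\tau})]\ge\Ex\psi[x,y']-2^{k-m}\ge\opt(x)-\eps$.
\item[(b)] \emph{For every $x$, some $y$ with at most $2\eta|V|$ symbols other than $*$ has $\mathrm{cost}(x,y)\le\opt(x)+\eps$.} Take a string $y^*$ attaining $\opt(x)$, and keep each symbol independently with probability $\eta$. The function $w_{\sigma,\tau}-\one[x=\sigma,y^*=\tau]$ has bounded independent entries of mean zero. Only non-injective $A$ contribute to the expectation of the $2^k$-th power of its norm, so that norm is $o(1)$ with probability $1-o(1)$. Now use~\eqref{eq:count}.
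\end{enumerate}

Let $\mathcal Q$ be the property of the functions $(x,y,b):V\to\Sigma\times(\Sigma'\cup\{*\})\times\zo$ that satisfy $\Ex[b]\ge\kappa\cdot\mathrm{cost}(x,y)$. It is invariant under affine bijections. Changing only $b$ shows that the distance from $\mathcal Q$ is at most $\max\{0,\kappa\cdot\mathrm{cost}(x,y)-\Ex[b]\}+2^{-m}$. Moreover, $\Ex[b]$ and the terms in the cost are averages of fixed bounded functions of the restriction along $A$. By Chebyshev's inequality, they are approximated to any given accuracy by their values on a random affine subspace of large constant dimension. So $\mathcal Q$ has the tests required by Theorem~\ref{thm:hl}, and the distance from it is estimable.

Let $\rho$ be the distance from $\mathcal Q$ of the function $(x,*,0)$, whose last two components are constant. By (b), $\rho\le2\eta+\kappa(\opt(x)+\eps)+2^{-m}\le\kappa(\opt(x)+4\eps)$. For the other direction, let $(x',y',b')$ be a closest member of $\mathcal Q$. Then $d_H(x,x')\le\rho\le\kappa+2^{-m}\le2\kappa$, and $\opt$ is $2^k$-Lipschitz. By (a),
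\[
\rho\ge\Ex[b']\ge\kappa(\opt(x')-2\eps)\ge\kappa(\opt(x)-3\eps).
\]
An estimate of $\rho$ to within $\kappa\eps$ therefore gives $\opt(x)$ to within $5\eps$.
\end{proof}

\section{The estimation algorithm}\label{sec:alg}

\begin{theorem}\label{thm:upper}
For every $q\in\mathbb N$ and $\eps\in(0,1)$ there is $Q\in\mathbb N$ such that the following holds for every $n$ and every $3$-transitive group $G\le S_n$. If a $G$-invariant property $\calP$ of distributions over $\zo^n$ has an $\eps$-test with $q$ queries, possibly adaptive and two-sided, then the distance from $\calP$ can be estimated to within $2\eps$ with at most $Q$ queries.
\end{theorem}

The proof uses only that $G$ belongs to a tame family. All constants below depend only on $q$ and $\eps$. If $n$ is bounded by such a constant, we can learn $\mu$ to within $\eps$ in variation distance by reading $O(2^n/\eps^2)$ whole samples. We therefore assume that $n$ is large.

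\subsection{A penalized distance and its stability}
Amplify the test to have error probability at most $\eps$, and let $s$ be its new number of queries. Before running it, permute the indices by a uniform $g\in G$. This preserves its guarantees. Let $\rej(\nu)$ be the resulting probability of rejecting $\nu$.

Once its coins are fixed, the test is a decision tree that involves at most $k=2^s$ indices. If we number the samples in the order of their first query, it also involves at most $s$ samples. Hence
\[
\rej(\nu)=\Ex_{y^1,\dots,y^s\sim\nu}\ \Ex_{(S,\alpha)}\big[\alpha(y^1_S,\dots,y^s_S)\big],
\]
where the inner expectation is a $(G,k)$-local function. Define
\[
\Phi(\mu)=\min_\nu\{\dem(\mu,\nu)+\rej(\nu)\}.
\]

\begin{lemma}\label{lem:penalty}
For every $\mu$ we have $|\Phi(\mu)-\dem(\mu,\calP)|\le\eps$.
\end{lemma}
\begin{proof}
Taking $\nu$ to be a closest member of $\calP$ gives $\Phi(\mu)\le\dem(\mu,\calP)+\eps$. Conversely, if $\dem(\nu,\calP)\le\eps$ then $\dem(\mu,\nu)\ge\dem(\mu,\calP)-\eps$. For every other $\nu$ we have $\rej(\nu)\ge1-\eps\ge\dem(\mu,\calP)-\eps$.
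\end{proof}

Let $\mathcal H$ be the Hilbert space of maps from the possible tuples $S$ to $\mathbb R^{\zo^k}$, with $\langle p,p'\rangle=\Ex_S\langle p(S),p'(S)\rangle$. Let $p_\nu\in\mathcal H$ map $S$ to the projection of $\nu$ on $S$. For a point mass on $y$ we write $p_y$. Then $\|p_y\|=1$ and $p_\nu=\Ex_{y\sim\nu}[p_y]$. With $L=s2^{k/2}$ we have
\begin{equation}\label{eq:lip}
|\rej(\nu)-\rej(\nu')|\le s\Ex_S\big[\dtv(p_\nu(S),p_{\nu'}(S))\big]\le L\|p_\nu-p_{\nu'}\|.
\end{equation}
For $w\in\mathcal H$ define $h_w(x)=\min_y\{d_H(x,y)+\langle w,p_y\rangle\}$. Optimizing a coupling separately for each $x$ gives
\begin{equation}\label{eq:linear}
\min_\nu\{\dem(\mu,\nu)+\langle w,p_\nu\rangle\}=\Ex_\mu[h_w].
\end{equation}
Set $\gamma=\eps/10$, $B=L^2/\gamma$ and $r=\lceil8B^2/\gamma^2\rceil$. For a tuple of strings $z=(z^1,\dots,z^{2r})$, let
\[
w(z)=\frac{2B}r\sum_{i=1}^r\big(p_{z^i}-p_{z^{r+i}}\big).
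\]

\begin{lemma}[Stability]\label{lem:stable}
If $|\Ex_\mu[h_{w(z)}]-\Ex_{\mu'}[h_{w(z)}]|\le\gamma$ for all $z$, then $|\Phi(\mu)-\Phi(\mu')|\le4\gamma$.
\end{lemma}
\begin{proof}
Let $\nu$ attain $\Phi(\mu)$, and let $\nu'$ minimize $\dem(\mu',\nu')+B\|p_{\nu'}-p_\nu\|^2$. Put $w=2B(p_{\nu'}-p_\nu)$. The function $\dem(\mu',\cdot)$ is convex, so the first order optimality condition shows that $\nu'$ also minimizes $\dem(\mu',\cdot)+\langle w,p_{\cdot}\rangle$.

Draw $z^1,\dots,z^r$ from $\nu'$ and $z^{r+1},\dots,z^{2r}$ from $\nu$, all independently. Then $\Ex\|w(z)-w\|^2\le8B^2/r\le\gamma^2$. Hence some $z$ has $\|w(z)-w\|\le\gamma$, and so $|h_{w(z)}-h_w|\le\gamma$ everywhere. By~\eqref{eq:linear} and the hypothesis,
\[
\dem(\mu',\nu')+\langle w,p_{\nu'}\rangle=\Ex_{\mu'}[h_w]\le\Ex_\mu[h_w]+3\gamma\le\dem(\mu,\nu)+\langle w,p_\nu\rangle+3\gamma.
\]
Writing $a=\|p_{\nu'}-p_\nu\|$, this says that $\dem(\mu',\nu')\le\dem(\mu,\nu)+3\gamma-2Ba^2$. Together with~\eqref{eq:lip} it gives
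\[
\Phi(\mu')\le\Phi(\mu)+3\gamma+La-2Ba^2\le\Phi(\mu)+3\gamma+\frac{L^2}{8B}\le\Phi(\mu)+4\gamma.
\]
The opposite inequality is symmetric.
\end{proof}

\subsection{Reduction to a bounded number of samples}
For a tuple of strings $X=(x^1,\dots,x^N)$, let $\mu_X$ be its empirical distribution. We also regard $X$ as a single string over the alphabet $\zo^N$.

\begin{lemma}\label{lem:sample}
There is a constant $N\ge L^2/\gamma^2$ such that, if $X$ consists of $N$ independent samples from $\mu$, then $|\Phi(\mu)-\Phi(\mu_X)|\le4\gamma$ with probability at least $5/6$.
\end{lemma}
\begin{proof}
We have $\langle w(z),p_y\rangle=\frac{2B}r\sum_{i=1}^r\Ex_S\big[\one[y_S=z^i_S]-\one[y_S=z^{r+i}_S]\big]$. Therefore
\[
\Psi((x,z),y)=\frac{d_H(x,y)+\langle w(z),p_y\rangle+2B}{4B+1}
\]
is $(G,k)$-local over a bounded alphabet, and $h_{w(z)}(x)=(4B+1)\Psi^\downarrow(x,z)-2B$. By Lemma~\ref{lem:tame}, $\Psi^\downarrow$ is within $\gamma/(16B+4)$ of a $t$-local function $\Ex_{(T,\beta)}[\beta(x_T,z_T)]$, for a constant $t$. So, for all $z$ simultaneously,
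\[
\big|\Ex_\mu[h_{w(z)}]-\Ex_{\mu_X}[h_{w(z)}]\big|\le\frac\gamma2+(4B+1)\Ex_T\big[\dtv(\mu|_T,\mu_X|_T)\big].
\]
For each $T$, the expectation of this variation distance over $X$ is at most $\sqrt{2^t/N}$. For a large enough constant $N$, Markov's inequality bounds the right side by $\gamma$ with probability at least $5/6$. Now apply Lemma~\ref{lem:stable}.
\end{proof}

For two tuples $X$ and $Y$ of $N$ strings, define the $(G,k)$-local function
\[
\Xi(X,Y)=\frac12\Big(\frac1N\sum_{j=1}^Nd_H(x^j,y^j)+\rej(\mu_Y)\Big).
\]

\begin{lemma}\label{lem:round}
For every $X$ we have $\Phi(\mu_X)\le2\,\Xi^\downarrow(X)\le\Phi(\mu_X)+\gamma$.
\end{lemma}
\begin{proof}
Matching $x^j$ with $y^j$ is a coupling of $\mu_X$ and $\mu_Y$, which gives the first inequality. For the second, let $\nu$ attain $\Phi(\mu_X)$ and fix an optimal coupling of $\mu_X$ and $\nu$. Draw each $y^j$ independently from this coupling conditioned on $x^j$. The expected average of $d_H(x^j,y^j)$ is $\dem(\mu_X,\nu)$, and $\Ex\|p_{\mu_Y}-p_\nu\|^2\le1/N$. By~\eqref{eq:lip}, $\Ex[\rej(\mu_Y)]\le\rej(\nu)+L/\sqrt N\le\rej(\nu)+\gamma$.
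\end{proof}

By Lemma~\ref{lem:tame}, $\Xi^\downarrow$ is within $\gamma$ of a $t'$-local function $\Xi'(X)=\Ex_{(T,\beta)}[\beta(X_T)]$, for a constant $t'$. The estimator appears in Figure~\ref{fig:est}.

\begin{figure}[ht]
\begin{framed}
\noindent Procedure \textsf{Estimate-Distance}

\smallskip\noindent{\bf Input:} Sample and query access to $\mu$.\\
{\bf Output:} An estimate of $\dem(\mu,\calP)$.
\begin{enumerate}
\item Draw samples $X=(x^1,\dots,x^N)$ from $\mu$.
\item Draw $\lceil2/\gamma^2\rceil$ independent pairs $(T,\beta)$ from the distribution that defines $\Xi'$.
\item For each pair, query all $N$ samples at the indices of $T$ and compute $\beta(X_T)$.
\item {\bf Return} twice the average of the computed values.
\end{enumerate}
\end{framed}
\caption{The \textsf{Estimate-Distance} procedure.}\label{fig:est}
\end{figure}

\begin{proofof}{Theorem~\ref{thm:upper}}
The procedure makes $Nt'\lceil2/\gamma^2\rceil$ queries. By Hoeffding's inequality, with probability at least $5/6$ its output is within $2\gamma$ of $2\,\Xi'(X)$, and hence within $5\gamma$ of $\Phi(\mu_X)$ by Lemma~\ref{lem:round}. By Lemma~\ref{lem:sample} and a union bound, with probability at least $2/3$ the output is within $9\gamma<\eps$ of $\Phi(\mu)$. Lemma~\ref{lem:penalty} completes the proof.
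\end{proofof}

\subsection{A polylogarithmic estimator for affine-invariant string properties}
We conclude by showing that no string property with the symmetry of Theorem~\ref{thm:lower} gives a separation that is more than polylogarithmic.

\begin{proposition}\label{prop:polylog}
For all $q$ and $\eps$ there is $k$ such that the following holds. Let $K$ be the field of order $n=2^m$, and let $\calP_0\subseteq\zo^K$ be a nonempty $\AGL_1(K)$-invariant property of strings that has an $\eps$-test with $q$ queries. Then the distance from $\calP_0$ can be estimated to within $2\eps$ with $O_{q,\eps}(\log^kn)$ queries.
\end{proposition}
\begin{proof}
Amplify and symmetrize the test as before. The function $\Xi(x,y)=\frac12(d_H(x,y)+\rej(y))$ is $(\AGL_1(K),k)$-local, and the proof of Lemma~\ref{lem:penalty} shows that $2\,\Xi^\downarrow(x)$ is within $\eps$ of $d_H(x,\calP_0)$.

For a family $\theta=(\theta_{\sigma,\tau})$ as in Lemma~\ref{lem:dense}, let $\Xi(x,\theta)$ be the expectation of $\Xi(x,y)$ when, independently for each $z$, we choose $y(z)=\tau$ with probability $\theta_{x(z),\tau}(z)$. Clearly $\Xi(x,\theta)\ge\Xi^\downarrow(x)$. Apply Lemma~\ref{lem:dense} to the indicators $w_{\sigma,\tau}$ of the symbols of $(x,y^*)$, where $y^*$ is optimal for $x$. The images of a tuple $(r_1,\dots,r_k)$ under the group are the tuples $(\alpha+\beta r_i)_i$ with $\beta\ne0$. So telescoping and Lemma~\ref{lem:vn} give
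\[
|\Xi(x,\theta)-\Xi(x,y^*)|\le2k4^k\max_{\sigma,\tau}\|w_{\sigma,\tau}-\one_\sigma\theta_{\sigma,\tau}\|_{U^k}.
\]
Choose the accuracy in Lemma~\ref{lem:dense} small enough, and round the values of $\theta$ to a fine constant grid. Then $\Xi(x,\theta)\le\Xi^\downarrow(x)+\eps/4$.

Such a $\theta$ is specified by a bounded number of polynomials and a bounded table, so it lies in a set of size $2^{O(m^k)}$ that does not depend on $x$. By Hoeffding's inequality and a union bound, $O(m^k)$ draws of the local tuple estimate $\Xi(x,\theta)$ to within $\eps/4$ for all $\theta$ in this set simultaneously. Return twice the smallest estimate.
\end{proof}

\end{document}
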